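# Two Workers Can Make Asynchronous Coordinate Minimization for Pairwise MAP Inference Exponentially Slower Than One

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate minimization with Star blocks solves the smoothed dual of MAP inference to accuracy $\varepsilon$ in $O(1/\varepsilon)$ sequential updates. Meshi and Schwing extended this rate to asynchronous execution, assuming that the gradient stays bounded away from zero. We show that without this assumption the dependence on $1/\varepsilon$ becomes exponential. For every $\alpha\in(0,1)$ there is a fixed graph that carries, for each small $\varepsilon$, a hard pairwise model with logarithmically many labels and polylogarithmic potentials. One worker solves it in $\tilde O(1/\varepsilon)$ updates. Two alternating workers that overwrite uniformly random blocks produce, with high probability, no $\varepsilon$-optimal iterate in $\exp(\varepsilon^{\alpha-1})$ updates. The same holds for additive writes under a history-dependent delay of at most one. Conversely, $\exp(O(1/\varepsilon))$ updates suffice in expectation if the iterates are bounded and the delay is small relative to the number of variables divided by the maximum degree. The graph is enormous, so the result limits provable high-accuracy guarantees and does not describe typical performance.

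## 1 Introduction

A common approach to maximum a-posteriori (MAP) inference is to minimize a smoothed dual bound, one block of messages at a time. Each block has a closed-form minimizer, so no step size is needed, and the error after $t$ updates is $O(1/t)$ [Meshi et al., 2014].

Meshi and Schwing [2017] proposed running these updates on several processors without coordination, a method they call APCM. Their vision experiments use Star blocks on pairwise models and show nearly linear speedups. Their theorems retain the $O(1/t)$ rate under a condition $\|\nabla f\|^2\ge c$, with a permitted delay proportional to $c$. The guarantee therefore ends as the optimum is approached, and they list this restriction as a subject for future work.

One might expect the restriction to be an artifact of the proof. Asynchronous coordinate *gradient* descent needs nothing like it, and two workers on a large sparse graph rarely touch neighboring variables.

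We show that the restriction cannot be dropped, even for Star blocks on pairwise models with delay one. Rare collisions can undo progress faster than all the other updates make it. On our instances the time to reach accuracy $\varepsilon$ rises from $\tilde O(1/\varepsilon)$ to $\exp(\varepsilon^{-1+o(1)})$, even if the best iterate is returned. We also show that this exponent is the worst possible for bounded iterates and small delays. In this worst-case sense, the rate $1/t$ is replaced by essentially $1/\log t$.

## 2 Related Work

Sequential rates for smooth message passing are given by Meshi et al. [2014] and Lee et al. [2020]. Asynchronous guarantees are known for coordinate gradient steps [Liu et al., 2015] and for nonexpansive or averaged operators [Peng et al., 2016, Wu et al., 2023]. They are also known for linear systems [Avron et al., 2015, Carson and Ma, 2026], where exact coordinate minimization is itself a gradient step. A Star update is different: it can move the message of an improbable label a long way while the gradient is tiny.

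Chazan and Miranker [1969] construct divergent linear iterations by choosing both the update order and the delays. For random blocks, the closest lower bound is that of Cheung et al. [2018]. They stall coordinate descent on a dense quadratic for polynomially many updates, using adaptively chosen inconsistent reads and a delay that grows with the dimension. Our bound is exponential. It holds for bounded degree, consistent reads and delay one, and under overwriting it needs no adversary.

The construction uses some familiar ideas. Its slow component imitates Sinkhorn scaling of a triangular matrix [see Soules, 1991, Wang, 2026]. Průša and Werner [2015] encode arithmetic in the pairwise relaxation, whereas we encode it in the solver's dynamics. We also use the standard representation of an averaging process by a backward random walk.

## 3 Approach

Consider a pairwise model on $n$ variables with finite potentials $\theta$, degrees $P_i$ and maximum degree $\bar P$. We set the smoothing parameter to $\gamma=1$; other values follow by rescaling. Variable $i$ sends each neighbor $j$ a message $\lambda_{ij}(x_i)$, the negative of the multiplier $\delta$ of Meshi and Schwing. The objective sums over all vertices and edges, called regions:

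$$f(\lambda)=\sum_r\log\sum_{x_r}e^{\hat\theta_r(x_r)},\qquad \hat\theta_i=\theta_i-\sum_j\lambda_{ij},\qquad \hat\theta_{ij}=\theta_{ij}+\lambda_{ij}+\lambda_{ji}.$$

Its minimum is $f^*$, and the beliefs are $\mu_r\propto e^{\hat\theta_r}$. Adding a constant to a message changes neither $f$ nor $\mu$. We therefore give each variable a label $0$ and normalize $\lambda_{ij}(0)=\theta_i(0)=0$. With $W_{ij}=e^{\theta_{ij}}$, put

$$m_{ji}(a)=\log\frac{\sum_bW_{ij}(a,b)e^{\lambda_{ji}(b)}}{\sum_bW_{ij}(0,b)e^{\lambda_{ji}(b)}}.$$

The Star update $U_i$ minimizes $f$ over all messages sent by $i$:

$$L_i=\frac{\theta_i+\sum_jm_{ji}}{P_i+1},\qquad \lambda_{ij}\leftarrow L_i-m_{ji}.\tag{1}$$

Afterwards $\hat\theta_i=L_i$, and we keep the name $L_i$ for this stored value.

**Algorithms:** Step $t$ draws a variable $i=i_t$ uniformly and independently, and reads the state at a time $k(t)$ with $t-\tau\le k(t)\le t$. There are two ways to write the result:

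$$\text{overwriting: }\ \lambda_i^{t+1}=U_i(\lambda^{k(t)}),\qquad\text{additive: }\ \lambda_i^{t+1}=\lambda_i^t+U_i(\lambda^{k(t)})-\lambda_i^{k(t)}.$$

The first follows Algorithm 1 of Meshi and Schwing, and the second is the form used in their proofs. Two workers that write in turn give $k(t)=\max(t-1,0)$. An update is *fresh* if the state it reads equals the current state. Let $t_\varepsilon$ be the first time at which $f(\lambda^t)-f^*\le\varepsilon$.

**The hard model:** The graph has a *core* of constant size, padded to $n$ vertices by a path with zero potentials. The potentials depend on a large parameter $T$ and are specified in Appendix A.1. The core has three main parts.

- A triangle acts as a *counter*. It stores a number $Z$ that grows by at most 2 per update, and the error is at least of order $1/T$ until $Z$ exceeds $3T$.
- *Amplifiers* read the counter's fluctuations, which have order $1/T$, and magnify them on labels of very low belief.
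- A *tree* receives the magnified signal. Under fresh updates its labels stay improbable for a long time. A fixed number of stale reads can make them overshoot and become probable, which sets the counter back.

## 4 Analysis

Let $Z_t$ be the larger of the counter's values at times $t-1$ and $t$. Both propositions below concern the hard model with $T$ large, under either of the two executions in Theorem 1. Throughout, $C$ denotes a sufficiently large absolute constant. Proofs are in the appendices.

The first proposition says that an accurate solution requires a long count.

**Proposition 1.** *We have $Z_0=O(1)$. If $Z_t\le3T$, then $f(\lambda^t)-f^*>1/(13T)$ and $Z_{t+1}\le Z_t+2$. Only an update of the counter can increase $Z_t$.*

The second says that the count is likely to be interrupted.

**Proposition 2.** *Let $n\ge C$. There is $J=O(\log T)$ with the following property. Given any history, the probability that $Z_t$ lies in $[T,3T]$ throughout the next $J$ core updates is at most $1-p$, where*

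$$p=n^{-C}\,T^{-C/n}\exp\big(-C(\log T)^{2/3}\big).$$

Crossing $[T,3T]$ takes at least about $T$ core updates, so it requires surviving about $T/J$ such trials. This gives our main result.

**Theorem 1.** *Let $\alpha\in(0,1)$, let $\varepsilon\le\varepsilon_0(\alpha)$, and let $C/\alpha\le n\le\varepsilon^{-\alpha/C}$. There is a pairwise model with $n$ variables and $O(\log(1/\varepsilon))$ labels, on a connected graph that depends only on $n$ and has degree at most $C$, such that APCM-Star started at zero satisfies*

$$\Pr\big[t_\varepsilon\le\exp(\varepsilon^{\alpha-1})\big]\le\exp(-\varepsilon^{\alpha-1})$$

*under each of the following executions:*

1. *overwriting, with $k(t)=\max(t-1,0)$;*
2. *additive writes, with a certain rule that fixes $k(t)\in\{t-1,t\}$ before $i_t$ is drawn.*

*In both executions, and in the sequential one, every normalized iterate satisfies $|\hat\theta_r(x_r)|\le M=O(\log^5(1/\varepsilon))$ and $\|\lambda^t-\lambda^*\|^2\le B=O(\log^{11}(1/\varepsilon))$ for a minimizer $\lambda^*$.*

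Theorem 2 of Meshi and Schwing assumes such bounds $M$ and $B$, together with the gradient condition, and concludes that the expected error is at most $8n\bar PB/t$. Theorem 1 shows that without the gradient condition, no time bound polynomial in $n,M,B$ and $1/\varepsilon$ holds, however small $\tau/n$ is. On the same models, the sequential rate $O(n\bar PB/t)$ gives expected error $\varepsilon$ after $\tilde O(n/\varepsilon)$ updates.

Next we show that the dependence on $\varepsilon$ cannot be much worse.

**Theorem 2.** *Consider any pairwise model, either write rule, and delays at most $\tau$, where $n>(\tau+1)(\bar P+1)$. Suppose that $\|\lambda^t-\lambda^*\|^2\le B$ for all $t$. Then $\mathbb E\,t_\varepsilon\le Qn^Q$, where $Q=(\tau+1)\lceil8n\bar PB/\varepsilon\rceil$.*

Under overwriting, a bound $B$ follows automatically from (1). Taking $n=\lceil\log(1/\varepsilon)\rceil$ in both theorems gives $\log\mathbb E\,t_\varepsilon=\varepsilon^{-1+o(1)}$ for the hard models.

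## 5 Conclusion

A delay of one can turn the polynomial complexity of Star coordinate minimization into an exponential one, even on pairwise models of bounded degree. A polynomial high-accuracy guarantee must therefore restrict the models, change the update, or prevent collisions.

Our models depend on $\varepsilon$, the core has more than $10^{3500}$ vertices, and the accuracy in question is far below the smoothing error. We have not treated Pencil blocks. It would be interesting to know whether a similar slowdown occurs on small graphs or on grids.

# Supplementary Material

## A Analysis for the Lower Bound

### A.1 The model

**Graph.** Let $\mathcal T_0$ be a single vertex. The root of $\mathcal T_{j+1}$ has 16 children, called *relays*. Each relay has 198 children, each the root of a copy of $\mathcal T_j$. Let $N=3168^{1000}$ be the number of leaves of $\mathcal T_{1000}$. The core consists of:

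- the counter, a triangle on vertices $1,2,3$;
- the tree $\mathcal T_{1000}$, with its root joined to vertex 2;
- a *sampler* $S$, joined to vertex 1;
- for each leaf, an amplifier, which is a 5-clique with one *hub* and four *spokes*, the hub being joined to $S$;
- for each leaf, a *buffer*, joined to that leaf and to the corresponding hub.

The padding path is attached to vertex 3. Counter vertices have degree 3, hubs 6, spokes 4, buffers and leaves 2, and $S$ has degree $N+1$. Let $n_0$ be the size of the core, and assume $n\ge2n_0$.

**Parameters.** Let $d$ be a large odd integer. All asymptotics are for $d\to\infty$, with absolute constants. Set

$$g=\tfrac{36}{35},\quad h=d^3,\quad H=d^4,\quad K=d^5,\quad\kappa=e^{-K},\quad \xi_0=Hg^{-d/2},\quad T=\frac1{54(N+2)\xi_0}.$$

For $1\le\ell\le d$, set

$$A_\ell=h+g^{\ell/2}\xi_0,\qquad D_0=2h,\qquad D_\ell=D_{\ell-1}+9A_\ell.$$

Finally, let $A=A_d=h+H$, $D'=2D_d+6A$ and $D''=D'+3A$.

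Then $\log T=\Theta(d)$. Since $\sum_\ell A_\ell\le73H$, we have $D''\le1400H$. A quantity is *negligible* if it is $O(e^{-h/4})$, and $\approx$ denotes equality up to a negligible error. Write $\operatorname{sp}(u)=\log(1+e^u)$.

Unless specified below, variables have labels $\{0,1\}$, unary potentials are 0, and entries of $W$ are 1. In particular, the messages sent by padding vertices stay zero.

**Counter and tree.** Put $W_{i,i+1}(0,1)=\kappa$ around the triangle, with indices modulo 3. On tree edges, unequal labels have weight $\kappa$.

Vertex 2 has an extra label $*$. It acts as 0 on the edge $\{1,2\}$ and as 1 on the edge $\{2,3\}$. We regard vertex 2 as the top vertex of the tree, and on its tree edge $*$ acts as 1 while both other labels act as 0. Put $\theta_2(*)=-\nu D''$, where $\nu$ is the sum of $P_i+1$ over tree vertices minus the number of tree edges. Note that $\nu\ge N$.

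**Sampler.** Its labels are $0,+,-$. Put $W_{1S}(1,+)=W_{1S}(0,-)=2$ and $\theta_S(\pm)=-(N+2)D_0-\log\frac32$. The labels $\pm$ form layer 0. Their *signals* to a hub are $s_\pm=\lambda_{S,\mathrm{hub}}(\pm)+D_0$.

**Amplifiers.** The nonzero labels of hubs and spokes are called *gates*. Each layer $1\le\ell<d$ has a gate $(\ell,k,\sigma)$ for every spoke $k$ and sign $\sigma$. Layer $d$ has one *exit* gate, of sign $+$.

| Gate | Vertex | Output to | Sources |
|---|---|---|---|
| $(1,k,\sigma)$ | hub | spoke $k$ | label $\sigma$ of $S$ |
| $(\ell,k,\sigma)$, $\ell$ even | spoke $k$ | hub | $(\ell-1,k,-\sigma)$ |
| $(\ell,k,\sigma)$, $\ell\ge3$ odd | hub | spoke $k$ | $(\ell-1,k,-\sigma)$ and $(\ell-1,j,\sigma)$ for $j\ne k$ |
| exit | hub | buffer | $(d-1,1,+)$ |

For a gate $a$ in layer $\ell$ and each of its sources $b$, put $W(a,b)=1+e^{A_\ell+D_{\ell-1}}$. If $a$ belongs to vertex $i$ and has output to $o$, its signal is $s_a=\lambda_{io}(a)+D_\ell$. Choose $\theta_i(a)=O(H)$ so that (1) reads

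$$s_a=\sum_jc_j\big(m_{ji}(a)-A_\ell\mathbf 1[a\text{ has a source at }j]\big),\qquad c_j=\frac1{P_i+1}-\mathbf 1[j=o].\tag{2}$$

The sum of $|c_j|$ over sources is $\frac17,\frac45,\frac97,\frac17$ in the four rows of the table. Let $\Gamma_\ell$ be the product of these sums over layers $1,\dots,\ell$, with $\Gamma_0=1$. Since $\frac45\cdot\frac97=g$, we have $g^{\ell/2}/100\le\Gamma_\ell\le g^{\ell/2}$.

**Buffers.** For a buffer $F$, put

$$\theta_F(1)=-3D',\qquad W_{\mathrm{hub},F}(\mathrm{exit},1)=1+e^{A+D_d},\qquad W_{F,\mathrm{leaf}}(1,1)=1+e^{D'+h}.$$

The *input* of a leaf is $y=m_{F,\mathrm{leaf}}(1)$.

**Bounds and the additive rule.** Always $|m_{ji}|\le K$ and $|\theta_i|\le K$. Hence (1) produces messages bounded by $2K$, and a minimizer obeys the same bound.

For additive writes, take $k(t)=t-1$ when $i_{t-1}$ is a relay and $\|\lambda^{t-1}\|_\infty,\|\lambda^t\|_\infty\le2K$. Otherwise take $k(t)=t$. Every write then equals an overwrite, except possibly when a relay is drawn twice in a row. In that case its messages are bounded by $6K$. We use nothing else about these exceptional writes.

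The core has $O(d)$ message coordinates, so $M=O(d^5)$ and $B=O(d^{11})$.

**Initial state.** A *reset* is a sequence of $\lceil C\log d\rceil$ rounds of fresh updates. The rounds alternate between the two color classes of the tree, including vertex 2.

Set the messages of the sampler, amplifiers and buffers to $-K$ on nonzero labels, and all other messages to zero. Update every core vertex once, then perform a reset. The result is $\lambda^0$. Absorbing $\lambda^0$ into $\theta$ translates the iteration to start at zero, so we may work with this initial state.

### A.2 Deterministic properties

The first lemma shows that signals pass through an amplifier in one direction, whatever happens in the tree.

**Lemma 1.** *At all times:*

- *Sampler labels satisfy $|s_\pm|\le1$ and $\lambda_{Sj}(\pm)\le L_S(\pm)\le1-D_0$.*
- *A gate in layer $\ell$ satisfies $|s_a|\le2A_\ell$ and $\lambda_{ij}(a)\le L_i(a)\le6A_\ell-D_\ell$. If $\ell$ is even, then also $s_a\le A_\ell$.*
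- *Buffers satisfy $\lambda_{Fj}(1)\le L_F(1)\le-\frac43D_d-2A$, and leaf inputs lie in $[0,2A]$.*

*Moreover, in (2) we have $m_{ji}(a)\approx\operatorname{sp}(A_\ell+s_b)$ if $a$ has a source $b$ at $j$, and $m_{ji}(a)\approx0$ otherwise.*

*Proof.* We use induction over writes. Only the upper bounds on messages and signals are needed in the state that is read, and these also hold during initialization.

For the labels in question,

$$m_{ji}(a)=\log\Big(1+\sum_b(W_{ij}(a,b)-1)\pi_{ji}(b)\Big)\ge0,\qquad\pi_{ji}\propto e^{\lambda_{ji}}.$$

Thus $\lambda_{ij}(a)\le L_i(a)$. A gate in layer $\ell+1$ contributes at most $e^{A_{\ell+1}+D_\ell}e^{6A_{\ell+1}-D_{\ell+1}}\le e^{-2h}$ to this sum. A buffer contributes at most $e^{-D_d/3-A}\le e^{-2h}$. A source contributes $e^{A_\ell+s_b}(1-O(de^{-2h}))$. This proves the formulas for $m_{ji}$. The sampler bounds follow because $m_{1S}(\pm)\in[0,\log2]$.

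For even $\ell$, the source message lies in $[0,3A_\ell+1]$ and has coefficient $-\frac45$. Hence $-2A_\ell\le s_a\le A_\ell$. For odd $\ell$, the source messages lie in $[0,2A_\ell+1]$, so $|s_a|\le\frac97(A_\ell+1)+o(1)\le2A_\ell$. In both cases $L_i(a)=s_a-D_\ell+m_{oi}(a)\le6A_\ell-D_\ell$.

A buffer receives $m\le3A+1$ from its hub and $m'\le D'+h+1$ from its leaf, whatever the leaf sends. Therefore

$$L_F(1)=-D'+(m+m')/3\le-\tfrac23D'+2A=-\tfrac43D_d-2A.$$

Its message to the leaf is at most $-D'+m/3$, so $0\le y\le2A$. ∎

**Counter dynamics.** The counter's six *entries* are $r_i=\lambda_{i,i+1}(1)$ and $l_i=-\lambda_{i,i-1}(1)$. Its value is

$$Z(\lambda)=\max_i\max(e^{-r_i},e^{-l_i}).$$

Define the increasing function $\phi(u)=\log\frac{e^u+\kappa}{e^u+1}\le0$. The label $*$ enters through

$$\tilde r_2=r_2+\operatorname{sp}(L_2(*)-L_2(1)),\qquad\tilde l_2=l_2+\operatorname{sp}(L_2(*)).\tag{3}$$

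For $i\ne2$, put $\tilde r_i=r_i$ and $\tilde l_i=l_i$. Direct substitution gives $m_{i-1,i}(1)=u:=\phi(\tilde r_{i-1})$ and $-m_{i+1,i}(1)=v:=\phi(\tilde l_{i+1})$. On label 1, the third incoming message is zero at vertices 2 and 3, and negligible at vertex 1 by Lemma 1. An update therefore gives

$$r_i\approx\frac{u+3v}4,\qquad l_i\approx\frac{3u+v}4,\qquad L_i(1)\approx\frac{u-v}4\approx\frac{l_i-r_i}2.\tag{4}$$

When $Z\le3T$, the entries lie in $[-\log3T,o(1)]$ and $|L_i(1)|\le\log T$.

Since $\lambda_{1S}(1)\approx L_1(1)$, expanding $m_{1S}$ shows that a sampler update gives

$$s_\pm\approx\pm\frac{L_1(1)}{6(N+2)}+O(L_1(1)^2).\tag{5}$$

**Tree dynamics.** On tree edges we suppress the label, which is 1 or $*$. A message $\lambda$ is received as $\chi(\lambda)$, where

$$\chi(u)=\log\frac{e^u+\kappa}{1+\kappa e^u}.$$

For the message sent by vertex 2, the argument is first reduced by $\operatorname{sp}(L_2(1))$. The function $\chi$ is 1-Lipschitz, and $|\chi(u)-u|\le e^{|u|-K}$. Replacing $\chi$ by the identity gives the *linear tree*.

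**Lemma 2.** *A reset started with $Z\le3T$ brings the tree within $o(1)$ of a fixed point of the linear tree. At this point all messages are $O(H)$, and every tree vertex has $L_i=-D''+\nu^{-1}\sum y+O(d)$.*

*Proof.* During a reset the leaf inputs are constant. So are the terms that vertices 1 and 3 contribute at vertex 2, and these are $O(d)$.

At a linear fixed point, $L_i=\lambda_{ij}+\lambda_{ji}=L_j$ on each tree edge, up to the $O(d)$ shift on the top edge. Summing the equations for $(P_i+1)L_i$ gives the stated common value. The messages are then determined from the leaves upward, and are $O(H)$. A reset started at this point moves by $o(1)$, since it consists of $O(\log d)$ Lipschitz updates, each with error $O(e^{-K/2})$.

It remains to show that two runs approach each other. After two rounds they have the same $L_2(1)$. Let $X_{ij},Y_{ij},\eta_i$ be their differences in $\lambda_{ij},m_{ij},L_i$, so that $|Y_{ij}|\le|X_{ij}|$. With sums over tree neighbors, an update gives

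$$(P_i+1)\eta_i=\sum_jY_{ji},\qquad X_{ij}=\eta_i-Y_{ji},\qquad\sum_jX_{ij}^2\le\sum_jY_{ji}^2-\eta_i^2.$$

Let $E_k$ be the sum of $X_{ij}^2$ over the tree messages written in round $k$. Let $k_0$ be the height of the tree plus 2. In rounds $k+1,\dots,k+k_0$, every $|\eta_i|$ is at most $\zeta=(E_k-E_{k+k_0})^{1/2}$.

The difference sent from $i$ to its parent equals $-P_i\eta_i+\sum_{j\text{ child}}Y_{ji}$. By induction on height, these differences are $O(\zeta)$ in the last two of those rounds. The identity $X_{ij}=\eta_i-Y_{ji}$ then bounds the downward differences in the last round. Hence $E_{k+k_0}\le C(E_k-E_{k+k_0})$, a contraction by a constant factor. Initially $E_k=O(K^2)$, so $O(\log d)$ rounds suffice. ∎

Call a label *idle* if it is 0, or if it is label 1 of a counter or padding vertex.

**Lemma 3.** *After the reset of Lemma 2, every assignment containing a non-idle label has $\hat\theta_r\le-2h+O(d)$. During any further $O(d)$ fresh updates with $Z\le3T$, we have $\tilde r_2\approx r_2$ and $\tilde l_2\approx l_2$.*

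*Proof.* For the sampler, gates and buffers, the first claim follows from Lemma 1. Each large edge weight is offset by the message of the downstream label, as in that proof.

By Lemma 2, tree vertices have $L_i\le-D'-A+O(d)$. This bounds their unary terms and the $(1,1)$ terms of tree edges. It also bounds the messages from leaves to buffers and, up to $O(d)$, the messages of $*$ within the counter. Unequal labels on tree edges have $\hat\theta\le-K+O(H)$. This proves the first claim.

Let $\beta$ be the largest total belief that any region gives to assignments containing a non-idle label. The all-zero assignment has $\hat\theta_r=0$, so initially $\beta\le e^{-h}$.

Suppose that $Z\le3T$ and $\beta\le\frac12$. A region has at most four idle assignments, each with $\hat\theta_r\le\log3T+1$. Each idle label occurs in one of them with $\hat\theta_r\ge-\log3T-1$. Thus each idle label has marginal at least $T^{-3}$ in every region containing its variable.

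A fresh update of $i$ preserves the conditional beliefs given $x_i$. It replaces the marginals of $x_i$ by their normalized geometric mean. Before normalization, this mean has total mass at least $T^{-3}$, and non-idle mass at most $\beta$ by the AM–GM inequality. So assignments with $x_i$ non-idle receive mass at most $T^3\beta$, and all other beliefs are multiplied by at most $T^3$.

Hence $\beta$ grows by a factor of at most $2T^3$ per update, and stays below $e^{-h+O(d^2)}$. This gives $L_2(*)\le-h/2$, and (3) completes the proof. ∎

The next lemma is the only place where stale reads are exploited. Define a schedule *focus* recursively. On $\mathcal T_0$, it updates the single vertex. On $\mathcal T_{j+1}$, it does the following:

1. Run focus on every copy of $\mathcal T_j$.
2. Update relays $1,\dots,16$.
3. Update the root with a stale read that misses the write of relay 16.
4. Update relays $1,\dots,15$, and then the root.

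All reads other than those in step 3 are fresh.

**Lemma 4.** *Start the linear tree at a fixed point and increase every leaf input by $\Delta$. Run focus on $\mathcal T_{1000}$ and then update vertex 2. This increases $L_2(*)$ by $\rho^{1000}\Delta/12$, where $\rho=1.0168125$. In particular, $\rho^{1000}>10^7$.*

*Proof.* We track increments using (1). A leaf sends $\Delta/3$ upward. Suppose that each copy of $\mathcal T_j$ sends $r$.

In step 2, each relay sends $q=198r/200$. In step 3, the root computes $L=15q/18$ and sends $-q/6$ to the first 15 relays. In step 4, each of these replies with $q-q/1200+q/6$. The root then sends its parent

$$\frac{16+15\cdot199/1200}{18}\,q=\rho r.$$

The final update of vertex 2 divides the increment by 4. ∎

### A.3 Proof of Proposition 1

We have $e^{-\phi(u)}\le e^{-u}+1$, and the corrections in (3) are nonnegative. By (4), an update that reads a state with $Z\le3T$ writes entries $u$ with $e^{-u}\le Z+2$. This proves the claims about growth. Also $Z_0=O(1)$, because vertices 1 and 3 are updated only once during initialization.

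To bound the error, form $\lambda^\circ$ from $\lambda^0$ as follows. Set all six entries to $-3\log T$, and set the counter's other label-1 messages to zero. This changes each $\hat\theta_r$ by $O(d)$, so by Lemma 3 the non-idle beliefs remain negligible.

Up to $O(T^{-3})$, every marginal of a counter vertex is now uniform on $\{0,1\}$, and every marginal of another core vertex is concentrated on 0. Gradient entries are differences of marginals, so $\|\nabla f(\lambda^\circ)\|_\infty=O(T^{-3})$.

The Bregman identity for log-sum-exp [see Meshi and Schwing, 2017, Appendix A.1] is

$$f(\lambda)=f(\lambda^\circ)+\langle\nabla f(\lambda^\circ),\lambda-\lambda^\circ\rangle+\sum_r\mathrm{KL}(\mu_r^\circ\|\mu_r).$$

Keep only the edge $(3,1)$, and bound its KL term below by the squared Hellinger sum. This gives

$$f(\lambda^t)-f^*\ge\sum_x\Big(\sqrt{\mu^\circ_{31}(x)}-\sqrt{\mu_{31}(x)}\Big)^2-O(dKT^{-3}).$$

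Here $\mu_{31}^\circ(0,0)=\frac12+o(1)$ and $\mu_{31}^\circ(1,0)\le T^{-3}$. If $\mu_{31}(0,0)\le\frac14$, the sum is $\Omega(1)$. Otherwise $\mu_{31}(1,0)=e^{r_3}\mu_{31}(0,0)\ge1/(12T)$, and the sum is at least $(1-o(1))/(12T)$. ∎

### A.4 Proof of Proposition 2

We define an event of probability at least $p$ that depends only on future block choices. We then show that on this event $Z_t$ cannot stay in $[T,3T]$.

**The event.** Call an update of a hub or spoke a *tick*. Let *word* $j$ be the list of other core updates between ticks $j$ and $j+1$, with word 0 preceding the first tick. The ticks are independent and uniform on $5N$ vertices. The words are i.i.d. and independent of the ticks, and any given word of length $k$ has probability at least $n_0^{-k-1}$.

Let $C_1$ be a large constant, and put

$$w=\lceil d^{2/3}\rceil,\qquad t_1=C_1d,\qquad t_2=2t_1+w+5Nd.$$

We prescribe the following words.

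| Word | Content |
|---|---|
| $0$ | reset |
| $t_1$ | $S$ |
| $2t_1$ | $(1,2,3)$ repeated $\lceil C\log d\rceil$ times, then $1,S$ |
| $2t_1+2w$ | $(1,3,2)$ repeated $\lceil C\log d\rceil$ times, then $1,S$ |
| $t_2$ | reset, all buffers, reset |
| $t_2+2w$ | all buffers, focus, then $2,1,3,2$ |

All other words with index in $(2t_1,2t_1+4w)$ or $(t_2,t_2+2w)$ must be empty. These prescriptions have probability $e^{-O(w)}$.

We require the remaining words up to index $t_2$ to have total length $O(d)$. We also require at least $t_1n_0^{-5}/2$ of the words before $t_1$ to equal $(1,2,3,1)$. Both conditions hold with probability $1-o(1)$, as does a condition on the ticks given in Step 3. The whole schedule has fewer than $J=O(d)$ core updates.

Finally, we require a padding update immediately before each of the next $J$ core updates, except before the constantly many stale steps of focus, where we forbid one. The numbers of padding updates between core updates are independent of the core sequence. This requirement therefore has conditional probability at least

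$$(1-n_0/n)^Jn^{-O(1)}\ge e^{-O(d/n)}n^{-O(1)}.$$

Altogether the event has probability at least $p$.

Padding updates change nothing. So in both executions, exactly the designated core reads are stale. For the additive rule, the norm condition holds because the resets have overwritten all relays.

Suppose now that the event occurs and that $Z_t\in[T,3T]$ throughout. Each counter state lasts for two consecutive times, so $Z(\lambda^t)\in[T,3T]$ as well. By Lemma 3, we may drop the tildes in (4) from the end of word 0 until the last prescribed word.

**Step 1: the entries come together.** Each counter update lowers the smallest entry by at most $2/T$, and raises the largest by a negligible amount.

Consider a word $(1,2,3,1)$. Measure each entry by its excess over the smallest entry $u_0$ at the start of the word. Since $Z\ge T$, we have $\phi(u_0)=u_0+O(1/T)$. Also $\phi'\in[\frac13,1]$ on the range of the entries. By (4), a new excess lies between one third of a weighted average of the two excesses read and that average itself, up to $O(1/T)$. Both weights are at least $\frac14$.

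The only old entries read by the word are $r_3,l_2,l_3$, and each of the six final entries depends on all three. Let $X$ be the largest of their excesses. Every final excess then lies in $[12^{-4}X,X]$, up to $O(1/T)$. So the word multiplies the spread of the entries by at most $1-12^{-4}$ and adds $O(1/T)$.

The initial spread is $O(d)$. For $C_1$ large, it is $O(d/T)$ by word $t_1$. From then until the last prescribed word, all entries equal $-\log z+O(d/T)$ for a single $z\in[T,3T]$. By (4) and (5), the sampler's signals are $O(d/T)$ after word $t_1$.

**Step 2: the sweep direction sets a sign.** In this range, $\phi(u)=u-1/z+O(d/T^2)$. Index the updates of the sweep $1,2,3,1,\dots$ by $j$. Let $r^j,l^j,L^j$ be the values written on label 1. After the first sweep, (4) gives, up to $O(d/T^2)$,

$$4L^j=r^{j-1}-l^{j-2},\qquad r^j=r^{j-1}-3L^j-1/z,\qquad l^j=r^j+2L^j.$$

Consequently,

$$L^{j+1}=-\tfrac34L^j-\tfrac12L^{j-1}-\tfrac1{4z}+O(d/T^2).$$

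The characteristic roots have modulus $2^{-1/2}$, and the initial values are $O(d/T)$. After $O(\log d)$ updates, $L^j=-1/(9z)+o(1/T)$. Reversing the sweep exchanges $r$ and $l$, and so changes the sign of $L^j$.

Put $\xi=1/(54(N+2)z)\in[\xi_0/3,\xi_0]$. By (5), ticks in $(2t_1,2t_1+2w]$ see $s_\pm=\mp\xi+o(1/T)$. The next $2w$ ticks see $s_\pm=\pm\xi+o(1/T)$.

**Step 3: both signs reach the exits.** Fix $\xi'\in\{-\xi,\xi\}$. Define the error of a label $a$ of layer $\ell$ and sign $\sigma$ as $|s_a/\Gamma_\ell-\sigma\xi'|$.

Sources with zero error satisfy $A_\ell+s_b\ge h$, where $\operatorname{sp}$ is the identity up to a negligible term. By (2) and the signs in the gate table, they produce negligible error. Since $\operatorname{sp}$ is 1-Lipschitz, the error of any updated gate is at most a weighted average of its sources' errors, plus a negligible term. The weights are proportional to $|c_j|$.

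Unroll this inequality as a backward walk from an exit after tick $t$. Go back to the last tick of the current gate's vertex, choose a source with these weights, and continue from just before that tick. The exit's error is at most the expected error where the walk ends, plus $d$ negligible terms.

Successive stages examine disjoint sets of ticks. Hence, over the randomness of both the ticks and the walk, the number $\Sigma$ of ticks covered is a sum of $d$ independent geometric variables of mean $5N$. (To define $\Sigma$, extend the tick sequence into the past by independent ticks.) Chernoff bounds give, for $C_1$ large,

$$\Pr[|\Sigma-5Nd|\ge w]\le e^{-\Omega(d^{1/3})},\qquad\Pr[\Sigma>5Nd+t_1]\le T^{-3}.$$

Our condition on the ticks is that, given the ticks, these probabilities are at most $d^{-2}$ and $T^{-2}$. We impose it for all $N$ amplifiers and for both $t\in\{t_2,t_2+2w\}$. By Markov's inequality it holds with probability $1-o(1)$.

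Take $(t,\xi')=(t_2,-\xi)$ or $(t_2+2w,\xi)$. The walk reads the sampler at tick $t+1-\Sigma$. There are three cases.

- If $|\Sigma-5Nd|<w$, this tick lies in the corresponding window of Step 2, and the error is $o(1/T)$.
- Otherwise, if $\Sigma\le5Nd+t_1$, the tick follows word $t_1$, and the error is $O(d/T)$.
- In the remaining case, we stop the walk at the sampler or at the start of the trial, whichever it meets first. The error there is $O(H)$ by Lemma 1.

The exit's error is therefore at most $o(1/T)+O(1/(dT))+O(H/T^2)=o(1/T)$. Since $\Gamma_d/T=\Theta(H)$, every exit signal is $-\Gamma_d\xi+o(H)$ at word $t_2$, and $\Gamma_d\xi+o(H)$ at word $t_2+2w$.

**Step 4: the counter is set back.** After a reset, a leaf sends its buffer at most $-D'-A+O(d)$, so $m_{\mathrm{leaf},F}(1)\approx0$. This holds at the buffer updates of both final words, because the tree is untouched between those words. Each such update therefore produces

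$$y=h+(A+s_{\mathrm{exit}})/3+o(1).$$

Word $t_2$ leaves the tree within $o(1)$ of a linear fixed point. The next buffer updates increase every input by $\Delta+o(H)$, where $\Delta=\frac23\Gamma_d\xi\ge H/450$.

Focus has constant length. Hence tree messages remain $O(H)$, the function $\chi$ acts as the identity up to negligible terms, and errors remain $o(H)$. By Lemmas 2 and 4, the update of vertex 2 that follows focus gives

$$L_2(*)\ge-1400H+10^7H/5400-o(H)\ge H.$$

By (3), both $\phi(\tilde r_2)$ and $\phi(\tilde l_2)$ are now $o(1)$ in absolute value. By (4), the updates of vertices 1 and 3 write entries that are at least $-\frac34\log T-O(1)$. The final update of vertex 2 reads these entries and satisfies the same bound. Thus $Z=O(T^{3/4})<T$, a contradiction. ∎

### A.5 Proof of Theorem 1

Take the largest odd $d$ with $13T\le1/\varepsilon$. Then $T=\Theta(1/\varepsilon)$ and $d=\Theta(\log(1/\varepsilon))$. The bounds on the labels, $M$ and $B$ follow from Appendix A.1.

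By Proposition 1, $t_\varepsilon\le t$ implies that the counter exceeds $3T$ by time $t$. After its last value below $T$, it must then stay in $[T,3T]$ for at least $T-2$ core updates.

Fix the starting time of this stretch, and apply Proposition 2 to consecutive groups of $J$ core updates. A union bound over starting times gives

$$\Pr[t_\varepsilon\le t]\le t(1-p)^{\lfloor(T-2)/J\rfloor}\le t\exp\big(-pT/(2J)\big).$$

Choose the constant in the theorem large compared with the one in Proposition 2. Then $pT/(2J)\ge\varepsilon^{\alpha/2-1}\ge2\varepsilon^{\alpha-1}$ for all permitted $n$, once $\varepsilon\le\varepsilon_0(\alpha)$. Taking $t=\exp(\varepsilon^{\alpha-1})$ proves the theorem. ∎

## B Analysis for the Upper Bound

### B.1 Proof of Theorem 2

We use the Star improvement lemma of Lee et al. [2020]. For $\gamma=1$, it says that an exact update of $i$ decreases $f$ by at least $\frac1{8P_i}\sum_j\|\nabla_{\lambda_{ij}}f\|_1^2$. This is at least $\|\nabla_if\|^2/(8\bar P)$.

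From any history, define a *phase* of $\tau+1$ updates. Let $i$ have the largest block gradient at the start of the phase. First update $\tau$ variables in turn, each chosen outside the closed neighborhoods of $i$ and of the $\tau$ most recently written variables. Such choices exist because $n>(\tau+1)(\bar P+1)$. Then update $i$.

No update in the phase misses a write in its own closed neighborhood. Under either write rule, each is therefore an exact minimization at the current state. Moreover, $\nabla_if$ is unchanged when $i$ is updated.

If the error at the start of the phase is $e$, convexity gives $\|\nabla_if\|^2\ge e^2/(nB)$. The error at its end is thus at most $e-e^2/(8n\bar PB)$. After $j$ consecutive phases it is at most $8n\bar PB/j$.

Each prescribed choice has conditional probability $1/n$. So from any history, the next $Q$ updates reach accuracy $\varepsilon$ with probability at least $n^{-Q}$. It follows that $\mathbb E\,t_\varepsilon\le Qn^Q$. ∎
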